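\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz,hyperref}
\usetikzlibrary{automata,arrows}

\spnewtheorem*{MP}{Main Problem}{\bfseries}{\itshape}
\spnewtheorem{con}{Construction}{\bfseries}{\itshape}

\newcommand{\bandc}{\mathcal{BC}}
\newcommand{\bandh}{\mathcal{BH}}
\newcommand{\sqz}{\mathcal{S}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Log}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cup@}{}
\newcommand{\Up}{\mathit{up}}
\newcommand{\Down}{\mathit{down}}
\newcommand{\Mid}{\mathit{mid}}

\begin{document}
\title{Weighing Timed Languages with Counters:\\ a Fourth Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bandwidth of a timed language is the number of bits per time unit that its words carry when dates are observed with precision $\eps$. Timed automata are known to fall into three classes, with bandwidth $O(1)$, $\Theta(\log 1/\eps)$ or $\Theta(1/\eps)$. We show that adding counters without zero tests creates exactly one more class, with bandwidth $\Theta(1/\sqrt\eps)$. The class of such an automaton is decidable, and its bandwidth is $\alpha/\eps+O(1/\sqrt\eps)$, where $\alpha$ is a computable logarithm of an algebraic number. Adding an untimed stack instead creates no new class. The class then remains decidable, and $\alpha$ can be computed to any precision.
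\end{abstract}

\section{Introduction}
The growth of a formal language reflects the memory needed to recognize it. The number of words of length $n$ in a regular language, studied since \cite{CM}, is either polynomially bounded or exponential. A stack preserves this gap \cite{BG}. A stack of stacks does not, since some indexed languages have intermediate growth \cite{GM}. The logarithm of the word count is a quantity of information, so these results also describe how fast each kind of machine can produce information.

For timed languages \cite{AD}, the corresponding measure per time unit is the \emph{bandwidth}. Jacobo Incl\'an, Degorre and Asarin defined it in \cite{coding} and related it to channel coding with bounded delay. It counts timed words up to a precision $\eps$, in the manner of \cite{KT}, and one asks how it behaves as $\eps\to0$.

Asarin, Degorre, Dima and Jacobo Incl\'an proved in \cite{three} that timed automata have only three behaviors. They are \textbf{meager}, with bandwidth $O(1)$, \textbf{normal}, with bandwidth $\Theta(\log1/\eps)$, or \textbf{obese}, with bandwidth $\Theta(1/\eps)$. The same authors computed the bandwidth of deterministic meager automata in \cite{meager}. In \cite{obese}, which is our starting point, they showed that an obese automaton has bandwidth $(\alpha+o(1))/\eps$, and they computed $\alpha$. Their method locates the ``spots'' where events occur with unbounded frequency, weighs each spot through an operation called squeezing, and optimizes the time spent in the spots.

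All these results assume a finite discrete state. Yet a burst of events usually consumes something, such as buffers or credits, which has to be acquired and recycled. The standard models for this are timed automata with counters \cite{BFS} or with a stack \cite{BER}. This leads to the following question:
\begin{equation}\label{eq:question}
\begin{minipage}{0.9\textwidth}\small\it
at which rates can a timed automaton with \textbf{unbounded discrete storage} produce information, and can the rate be computed?
\end{minipage}
\end{equation}

In this paper, we answer \eqref{eq:question} for both models, see Table~\ref{tab:results}. Throughout, there are finitely many clocks, every transition emits an event, and the storage holds no dates. Our main result concerns counters without zero tests, as in Petri nets. They give rise to \emph{exactly four} classes: the three above, and a new class with bandwidth $\Theta(1/\sqrt\eps)$, which we call \textbf{overweight}. Two counters suffice to produce it, and no number of counters or clocks produces another. The class is decidable, and $\alpha$ can be computed exactly. With a stack, only the three known classes occur.

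\begin{table}[t]\centering\small
\caption{Bandwidth according to the storage. $\Log$ is the set of logarithms of positive algebraic numbers. In the first three lines, the class is decidable.}\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
storage & orders of growth & coefficient $\alpha$ of $1/\eps$\\\hline
none \cite{three,obese} & $1$, \ $\log1/\eps$, \ $1/\eps$ & computable, in $\Log$\\
counters (Thm.~\ref{thm:counters}) & $1$, \ $\log1/\eps$, \ $1/\sqrt\eps$, \ $1/\eps$ & computable, in $\Log$\\
stack (Thm.~\ref{thm:stack}) & $1$, \ $\log1/\eps$, \ $1/\eps$ & computable to any precision\\
stack of stacks (Prop.~\ref{prop:indexed}) & infinitely many & exists\\
arbitrary (Props.~\ref{prop:limit}, \ref{prop:meager}) & none between $1$ and $\log1/\eps$ & exists\\\hline
\end{tabular}
\end{table}

An overweight automaton is shown in Fig.~\ref{fig:robot}. It models a robot that collects specimens during a daily window. The robot can empty its containers only by moving the window to a later part of the day. With $m$ windows, it can reuse each container $m$ times, but a typical window has length at most $1/m$. The first fact allows about $m$ bits per day and the second about $1/(m\eps)$. The best compromise is $m\approx1/\sqrt\eps$.

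\begin{figure}[t]\centering\scriptsize
\begin{tikzpicture}[>=stealth',initial text={},
 every state/.style={rectangle,rounded corners,minimum size=6mm}]
\node[state,accepting](wait) at (0,0) {wait};
\node[state](work) at (5,0) {work};
\node[state](done) at (0,-2.2) {done};
\node[state,initial right](shift) at (5,-2.2) {shift};
\draw[->] (wait) edge node[above]{$\mathsf o;\,x=1;\,\{x\}$} (work)
 (work) edge[loop above] node{$\mathsf a;\,(-1,+1)$} (work)
 (work) edge node[above,sloped]{$\mathsf e;\,y=1;\,\{y\}$} (done)
 (done) edge node[left]{$\mathsf b;\,z=1;\,\{z\};\,(+1,0)$} (wait)
 (work) edge node[right]{$\mathsf s;\,y=1;\,\{x\}$} (shift)
 (shift) edge[loop below] node{$\mathsf r;\,x=0;\,(+1,-1)$} (shift)
 (shift) edge node[below]{$\mathsf e;\,x>0,z<1;\,\{y\}$} (done);
\end{tikzpicture}
\caption{An overweight robot. Two counters, initially $0$, hold the numbers of empty and full containers. The robot gains a container every midnight ($\mathsf b$). It fills containers ($\mathsf a$) between the opening ($\mathsf o$) and the end of its window, and recycles them ($\mathsf r$) when the window shifts ($\mathsf s$). Final counter values are arbitrary.}\label{fig:robot}
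\end{figure}

Our method is as follows. We encode a run by a word over a finite alphabet, its \emph{profile}. Sampling the run with step $1/N$ amounts to choosing $N-1$ \emph{threads} through the profile. Threads are a form of the corner-point runs of \cite{Puri,alive}, cut out of a run as in the digitization of \cite{HMP}. The role of last resets and the use of squeezing come from \cite{obese}. For counters, we apply the decomposition of Mayr, Kosaraju and Lambert \cite{Mayr,Kosaraju,Lambert} to languages of profiles and threads. This decomposition was used in \cite{CHZ} to replace a Petri net language by a regular one with the same unboundedness properties. Here we must also measure the \emph{time} that pumping takes, and this cost is the source of the new class.

The paper is organized as follows. Sect.~\ref{sec:back} presents the models and the tools. Sect.~\ref{sec:band} recalls bandwidth and states the problem. Sect.~\ref{sec:main} gives the constructions, the main results and the analysis of the robot. Sect.~\ref{sec:con} discusses complexity and open questions. The lemmas and propositions are proved in the Appendix.

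\section{Background on timed automata, counters and squeezing}\label{sec:back}
Logarithms are in base $2$, and $\#S$ is the cardinality of $S$. We fix a finite alphabet $\Sigma$ and write $\Gamma$ for the set of its nonempty subsets. Elements of $\Log$ have finite representations, on which rational linear combinations and comparisons are computable.

A \emph{timed word} is a sequence $(a_1,t_1)\dots(a_n,t_n)$ of \emph{events}, with $a_i\in\Sigma$ and $0\le t_1\le\dots\le t_n$. Its \emph{duration} is $t_n$. The \emph{phase} of a date is its fractional part.

A \emph{timed automaton} (TA) $\aut$ has finitely many locations, one of them initial and some of them final, a set $X$ of $k$ clocks, and a finite set $\Delta$ of edges. An edge carries a letter of $\Sigma$, a set of clocks to reset, and a guard, which is a conjunction of comparisons of clocks with natural numbers. Clocks start at $0$, and runs are defined as usual \cite{AD}. The automaton may be nondeterministic. The \emph{path} of a run is its sequence of edges. We model storage by a restriction on paths.

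\begin{definition}
For a TA $\aut$ and a \emph{control language} $K\subseteq\Delta^*$, the timed language $L(\aut,K)$ consists of the timed words of the accepting runs whose path belongs to $K$.
\end{definition}
We always assume that $L(\aut,K)$ contains a nonempty word. Context-free control languages give timed automata with a stack.

\subsubsection{Counters.}
A \emph{vector addition system with states} (VASS) is a finite automaton whose transitions read at most one letter and add an integer vector, their \emph{effect}, to a tuple of counters. A \emph{computation} must keep all counters nonnegative. It is \emph{accepting} if it goes from the initial to the final state, with all counters $0$ at both ends. Acceptance with arbitrary final values reduces to this. VASS control languages give timed automata with counters. Both VASS languages and context-free languages are effectively closed under rational transductions \cite{Jantzen,Berstel}.

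The computations of a VASS are described by \emph{schemes}, called marked graph-transition sequences in \cite{Lambert}. A scheme consists of disjoint strongly connected graphs $G_0,\dots,G_r$, each with a root, and of a \emph{bridge} from each root to the next. All edges, bridges included, are copies of transitions. A path from the first root to the last one leads from the initial to the final state of the VASS. Each $G_j$ comes with sets of counters $\Omega_j^-,\Omega_j^+\subseteq\Omega_j$ and with the following data.
\begin{itemize}
\item Each vertex gives natural values to the counters outside $\Omega_j$, in agreement with the effects of the edges.
\item The counters outside $\Omega_j^-$ have prescribed \emph{entry} values, and those outside $\Omega_j^+$ have prescribed \emph{exit} values. Outside $\Omega_j$, these are the values at the root. The entry of $G_0$ and the exit of $G_r$ are prescribed to be the zero vector.
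\end{itemize}
A \emph{circulation} gives natural multiplicities to edges, with equal inflow and outflow at every vertex. A \emph{solution} of the scheme gives each $G_j$ a circulation and natural entry and exit vectors $\mathbf x_j,\mathbf y_j$. These vectors have the prescribed values, $\mathbf y_j-\mathbf x_j$ is the effect of the circulation, and $\mathbf x_{j+1}-\mathbf y_j$ is the effect of the bridge. For a \emph{homogeneous solution}, the prescribed values and the effects of the bridges are replaced by $0$.

\begin{theorem}[\cite{Mayr,Kosaraju,Lambert}, see also \cite{LS}]\label{thm:klm}
From a VASS one can compute finitely many schemes with the following properties.
\begin{enumerate}
\item Every accepting computation is a path from the first to the last root of some scheme. Its edge counts and its entry and exit vectors form a solution.
\item Every scheme has a solution. It also has a homogeneous solution $H$ that is positive on all edges of the $G_j$ and on all non-prescribed entry and exit values.
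\item Every $G_j$ has cycles $\Up_j,\Down_j$ at its root. From the prescribed entry values, $\Up_j$ keeps the counters outside $\Omega_j^-$ nonnegative and strictly increases those in $\Omega_j\setminus\Omega_j^-$. The same holds, with $\Omega_j^+$, for $\Down_j$ run backwards from the prescribed exit values.
\end{enumerate}
\end{theorem}
We also use a classical fact on integer linear systems \cite{GS}. Every natural solution is the sum of one of finitely many minimal solutions and of a natural combination of finitely many homogeneous solutions, the \emph{generators}. All of these are computable.

\subsubsection{Squeezing.}
Following \cite{obese}, a \emph{squeezing of length $m$} of $u\in\Gamma^*$ is obtained by cutting $u$ into $m$ possibly empty factors and replacing each factor by the union of its letters. We write $\sqz_m u$ for the set of these squeezings, and $\sqz_mM=\bigcup_{u\in M}\sqz_m u$. The \emph{rate} of a submonoid $M$ of $\Gamma^*$ is $\gamma(M)=\limsup_m(\log\#\sqz_mM)/m$. For regular $M$, it belongs to $\Log$ and is computable \cite[Sect.~2]{obese}. Item (b) below says that one word is enough to achieve this rate at a given length.

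\begin{lemma}\label{lem:monoid}
Let $M$ be a submonoid of $\Gamma^*$ with rate $\gamma$, and let $m\ge1$.
\begin{enumerate}
\item[(a)] The factors of words of $M$ have together at most $2^{\gamma(m+2)}$ squeezings of length $m$.
\item[(b)] There is $z\in M$ such that $\#\sqz_{m+2}u\ge2^{\gamma m}$ whenever $z$ is a factor of $u$.
\item[(c)] We have $\gamma>0$ iff $M$ contains a nonempty word. For context-free $M$, the rate can be computed to any precision.
\end{enumerate}
\end{lemma}

\section{Bandwidth of timed languages and the main problem}\label{sec:band}
\subsubsection{Pseudo-distance, capacity and entropy.}
The pseudo-distance of \cite{distance} is defined as follows: $d(w,w')\le\eps$ iff for every event $(a,t)$ of either word, the other word has an event $(a,t')$ with $|t-t'|\le\eps$. Let $S$ be a set of timed words. Its \emph{$\eps$-capacity} $\mathcal C_\eps(S)$ is the logarithm of the largest size of a subset with pairwise distances greater than $\eps$. Its \emph{$\eps$-entropy} $\mathcal H_\eps(S)$ is the logarithm of the least number of closed balls of radius $\eps$, centered at arbitrary timed words, that cover $S$. One has $\mathcal C_\eps\le\mathcal H_{\eps/2}$ \cite{KT}.

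\begin{definition}[\cite{coding}]
Let $L_T$ be the set of words of $L$ of duration at most $T$. The \emph{capacitive} and \emph{entropic bandwidths} of $L$ are
\[
\bandc_\eps(L)=\limsup_{T\to\infty}\mathcal C_\eps(L_T)/T,\qquad
\bandh_\eps(L)=\limsup_{T\to\infty}\mathcal H_\eps(L_T)/T.
\]
\end{definition}

\subsubsection{Problem statement.}
We call $L$ \emph{meager}, \emph{normal}, \emph{overweight} or \emph{obese} when $\bandh_\eps(L)$ is respectively $O(1)$, $\Theta(\log1/\eps)$, $\Theta(1/\sqrt\eps)$ or $\Theta(1/\eps)$, as $\eps\to0$.

\begin{MP}
Given a TA $\aut$ and a VASS or context-free control language $K$, find the order of growth of the bandwidth of $L(\aut,K)$, and compute the coefficient of $1/\eps$.
\end{MP}

\section{Bandwidth computation with counters and stacks}\label{sec:main}
Fix $L=L(\aut,K)$. Constants in asymptotic notation depend only on $\aut$ and on the presentation of $K$. In the first two subsections, $K$ is arbitrary.

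\subsection{Profiles and threads}
For $N\ge1$, the \emph{$N$-sample} of a timed word is the set of pairs $(a,\lfloor Nt\rfloor)$ over its events $(a,t)$. We view time as a sequence of \emph{rows} $[t,t+1)$, with $t\in\nat$, each divided into $N$ \emph{cells} numbered from $0$ to $N-1$. Let $s(N,T)$ be the number of $N$-samples of the words of $L$ of duration less than $T\in\nat$, and put
\[
h(N)=\limsup_{T\to\infty}\ (\log s(N,T))/T .
\]
To count samples, we keep only the order of the relevant phases in each row.

\begin{con}[profile]
Take a run whose last event lies in row $T-1$. Let $f_t(x)$ be the phase of the last reset of the clock $x$ strictly before date $t$, or $0$ if there is none. The \emph{points} of row $t$ are $0$, the phases of the events of this row, and all $f_t(x)$ and $f_{t+1}(x)$. The point $f_t(x)$ carries the \emph{in-mark} of $x$, and the point $f_{t+1}(x)$ its \emph{out-mark}. A \emph{pin} is a point that equals $0$ or carries a mark.

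The \emph{profile} of the run lists the points of rows $0,\dots,T-1$ in chronological order. An ordinary point is written as the set of letters occurring there, an element of $\Gamma$. A pin is written as a symbol recording its possibly empty set of letters, its marks, and whether it starts a row.
\end{con}
Let $V$ be the set of profiles of the nonempty accepting runs with path in $K$. Each row has between $1$ and $2k+1$ pins. Each pin is followed by a \emph{segment}, the maximal and possibly empty factor in $\Gamma^*$ after it.

A \emph{placement} of a profile gives the points of each row strictly increasing phases in $[0,1)$, starting from $0$. For each clock, the out-mark in one row and the in-mark in the next must receive the same phase.

\begin{lemma}\label{lem:profile}
$V$ is the image of $K$ under a rational transduction computable from $\aut$. Every placement of a profile in $V$ gives a word of $L$, up to the order and multiplicity of simultaneous events.
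\end{lemma}

\begin{definition}
A \emph{thread} of a profile chooses in each row a \emph{gap}, that is, a position immediately after some point. For any two consecutive rows, the clocks whose out-marks are left of the gap in the first row must be those whose in-marks are left of the gap in the second. The thread \emph{crosses} a segment if it uses the gap after the pin preceding that segment, or after one of its points.

The \emph{superposition} of $N-1$ threads, not necessarily distinct, is the $N$-sample in which a point with exactly $j$ threads on its left lies in cell $j$ of its row.
\end{definition}
The condition on threads involves only pins. So a thread can be moved freely among the gaps of a segment that it crosses.

\begin{lemma}\label{lem:thread}
Let $v\in V$.
\begin{enumerate}
\item[(a)] The $N$-samples of the placements of $v$ are exactly the superpositions of $N-1$ threads. Each is attained with all points arbitrarily close to the left ends of their cells.
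\item[(b)] A choice of gaps that satisfies the thread condition on an interval of rows extends to a thread.
\item[(c)] Given $N-1$ threads, let $d_u$ be the number of them that cross the segment $u$. Then the placements of $v$ have at least $\prod_{u:\,d_u\ge2}\#\sqz_{d_u-1}u$ distinct $N$-samples.
\end{enumerate}
\end{lemma}

It follows that $h$ determines the asymptotics of both bandwidths, and that the form $\alpha/\eps$ found in \cite{obese} does not depend on the storage.

\begin{proposition}\label{prop:limit}
For every $K$, every $\eps<1$ and $N=\lceil1/\eps\rceil$,
\[
h(N-1)\le\bandc_\eps(L)\le\bandh_{\eps/2}(L)\le h(N).
\]
The limit $\alpha=\lim_N h(N)/N$ exists. Hence $\bandc_\eps(L)$ and $\bandh_{\eps/2}(L)$ are both $(\alpha+o(1))/\eps$.
\end{proposition}

\subsection{Recognizing meager languages}
The next notion plays the role of the wide self-loops of \cite{three}.

\begin{definition}
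A thread $\tau$ is \emph{loose} on an interval $I$ of rows if some thread that agrees with $\tau$ outside $I$ passes on the other side of some event. Let $\mu(T)$ be the largest number of disjoint intervals on which one thread is loose, over the profiles in $V$ with at most $T$ rows.
\end{definition}

\begin{proposition}\label{prop:meager}
For every $K$, if $\mu(T)=o(T)$ then $h(N)=O(1)$, and otherwise $h(N)=\Omega(\log N)$. For VASS and context-free $K$, one can decide which case holds.
\end{proposition}

\subsection{Free edges and the cost of pumping}
We turn to counters. Consider a VASS whose alphabet consists of $\Gamma$ and of further letters, called \emph{separators}, which will measure time. Take its schemes from Thm.~\ref{thm:klm}.

\begin{definition}
An edge of a scheme is \emph{free} if it occurs in a homogeneous solution that uses no edge reading a separator. For a vertex $q$, let $M_q$ be the monoid of words read by the cycles of free edges at $q$, and let $\gamma_q=\gamma(M_q)$.
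\end{definition}
Bridges are not free. Each $M_q$ is regular, so $\gamma_q\in\Log$. Components of free edges replace the spots of \cite{obese}. A similar separation of edges by linear constraints is used in the study of the termination time of VASS, see \cite{Zuleger}.

\begin{lemma}\label{lem:free}
The free edges of a scheme are computable. They are exactly the edges used by one homogeneous solution $Z$, and each of them lies on a cycle of free edges. An accepting computation that reads $n\ge1$ separators takes non-free edges $O(n)$ times.
\end{lemma}

The next lemma is a quantitative variant of Lambert's iteration lemma \cite{Lambert}. We write $|Y|$ for the total number of edges in $Y$, counted with multiplicity.

\begin{lemma}\label{lem:insert}
There is a constant $C$ with the following property. Let $Y$ be a homogeneous solution of a scheme, in which $n$ edges, counted with multiplicity, read separators. Let $\sigma_1,\dots,\sigma_p$ be cycles that together use each edge at most as often as $Y$. Then for every $i\ge1$, some accepting computation contains $i$ copies of each of $\sigma_1,\dots,\sigma_p$ as pairwise disjoint factors, and reads at most
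\[
i(n+C)+C(|Y|+1)
\]
separators.
\end{lemma}
The second term is the time needed to accumulate the resources for one round. It is paid once, however large $i$ is.

\subsection{The leading coefficient}
Let $K$ be a VASS language. The coefficient $\alpha$ is an optimal reward-to-time ratio, as in \cite{obese}, now taken under the constraints of the counters.

\begin{con}[optimal ratio]\label{con:ratio}
Let $W$ be the set of words $u_0\$u_1\$\dots u_{T-1}\$$ that list the segments crossed by a thread of a profile in $V$. It is the image of $V$ under a rational transduction. Take a VASS for $W$, with separator $\$$, and treat each of its schemes as follows.
\begin{itemize}
\item Replace each vertex $q$ by $(q,0)$ and $(q,1)$. Edges reading $\$$ set the new bit to $0$, and the other edges preserve it.
\item Add a \emph{reward edge} $(q,0)\to(q,1)$ of reward $\gamma_q$, which reads nothing and has no effect.
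\item Consider the linear system that describes a circulation of the doubled graph together with a homogeneous solution onto which it projects. Compute its generators.
\end{itemize}
Let $\rho$ be the largest ratio of total reward to number of $\$$-edges, over all schemes and all generators containing a $\$$-edge. If there is no such generator, let $\rho=0$.
\end{con}

\begin{proposition}\label{prop:ratio}
For $N\ge5$, we have $\rho(N-4)\le h(N)\le\rho N+O(\sqrt N)$.
\end{proposition}

\subsection{Lively loops}
When $\rho=0$, no single thread can cross long segments at a positive frequency. It may still be possible to do so by changing threads from time to time. To detect this, we use a VASS for $V$ itself, with the pins as separators.

\begin{definition}
A vertex $q$ of a scheme of this VASS is \emph{lively} if $M_q$ contains a nonempty word. A \emph{row word} begins with a row-starting pin, contains no other such pin, and carries each mark exactly once. A \emph{lively loop} is a cycle of a scheme that reads a sequence of row words, together with a choice of one segment in each row word, such that:
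\begin{itemize}
\item the chosen segments satisfy the thread condition, including from the last row word to the first;
\item the cycle visits a lively vertex \emph{within} one of the chosen segments, that is, after the preceding pin and before any further pin.
\end{itemize}
\end{definition}
The existence of a lively loop is decided by a search in the product of each scheme with a finite automaton.

\begin{proposition}\label{prop:loop}
If there is a lively loop, then $h(N)=\Omega(\sqrt N)$. Otherwise $h(N)=O(\log N)$.
\end{proposition}

\subsection{A stack instead of counters}
If $K$ is context-free, then so is $V$. We use the left and right parts of self-embedding derivations, as in the study of bounded languages \cite{GS}.

\begin{con}[bracketed grammar]\label{con:grammar}
Take a grammar for $V$ in Chomsky normal form. For each nonterminal $A$, consider the derivations $A\Rightarrow^*uAu'$ with $u,u'\in\Gamma^*$. The words $u$ form a context-free monoid, which we attach to a new symbol $\langle_A$. The words $u'$ form another, which we attach to $\rangle_A$. The \emph{weight} of a bracket is the rate of its monoid.

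Replace every production $A\to\omega$ by $A\to\langle_A\,\omega\,\rangle_A$. The resulting language $V'$ consists of profiles with brackets inserted. Choose a word of $V'$ and a thread. For each row, write at most one bracket lying in the crossed segment, and then $\$$. The words obtained in this way form a context-free language $W'$.

By \cite{Parikh}, the Parikh image of $W'$ is a computable finite union of linear sets. Let $\rho'$ be the largest ratio of total weight to number of $\$$ over their nonzero periods, or $0$ if there are none.
\end{con}
Every nonzero period contains $\$$, since no word of $W'$ has more brackets than $\$$.

\begin{proposition}\label{prop:stack}
For $N\ge5$, we have $\rho'(N-4)\le h(N)\le\rho'N+O(\log N)$. Given $\aut$ and a grammar for $K$, it is undecidable whether $\alpha=4$.
\end{proposition}

\subsection{Main results and an example of computation}
\begin{theorem}\label{thm:counters}
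Let $\aut$ be a TA, $K$ a VASS language, and $L=L(\aut,K)$. Then $L$ is meager, normal, overweight or obese, and its class is decidable. All four classes occur. One can compute $\alpha\in\Log$ such that
\[
\alpha/\eps-O(1)\ \le\ \bandc_\eps(L)\ \le\ \bandh_{\eps/2}(L)\ \le\ \alpha/\eps+O(1/\sqrt\eps).
\]
\end{theorem}
\begin{proof}
By Props.~\ref{prop:limit} and~\ref{prop:ratio}, the bounds hold with $\alpha=\rho$. This number is the largest of finitely many computable rational combinations of the $\gamma_q$, so it is a computable element of $\Log$.

If $\rho>0$, then $L$ is obese. Otherwise $h(N)=O(\sqrt N)$, and we look for a lively loop. If there is one, $L$ is overweight by Prop.~\ref{prop:loop}. If there is none, then $h(N)=O(\log N)$, and Prop.~\ref{prop:meager} shows that $L$ is meager or normal and decides which. Three of the classes occur without counters \cite{three}. The example below is overweight.\qed
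\end{proof}

\begin{theorem}\label{thm:stack}
Let $\aut$ be a TA, $K$ a context-free language, and $L=L(\aut,K)$. Then $L$ is meager, normal or obese, and its class is decidable. Both $\bandc_\eps(L)$ and $\bandh_{\eps/2}(L)$ equal $\alpha/\eps+O(\log1/\eps)$. The number $\alpha$ can be computed to any precision, but its equality with a given integer is undecidable.
\end{theorem}
\begin{proof}
Props.~\ref{prop:limit} and~\ref{prop:stack} give the estimate, with $\alpha=\rho'$, and the undecidability. By Lemma~\ref{lem:monoid}(c), we can approximate $\rho'$ and decide whether it is positive. If it is not, Prop.~\ref{prop:meager} completes the classification.\qed
\end{proof}

Taking $K=\Delta^*$ in both theorems gives back the trichotomy of \cite{three} and the main theorem of \cite{obese}, for the form of TA used here. For indexed languages \cite{Aho}, which correspond to a stack of stacks, no finite classification exists.

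\begin{proposition}\label{prop:indexed}
For every integer $j\ge2$, some one-clock TA with an indexed control language has bandwidth $\Theta(\eps^{1/j-1})$.
\end{proposition}

As an \textbf{example of computation}, we show directly that the robot of Fig.~\ref{fig:robot} has $h(N)=\Theta(\sqrt N)$. A run of duration less than $T$ chooses phases $0=\theta_0<\theta_1<\dots<1$. After row $0$, it goes through successive stages. Stage $i$ lasts $T_i$ rows, and its events $\mathsf a$ have phases in $[\theta_i,\theta_{i+1}]$. There are at most $T$ containers, and they are emptied only at the end of a stage. So each stage has at most $T$ events $\mathsf a$.

For the lower bound, let $N=m^2+1$ and $\theta_i=im/N$ for $i\le m$. The robot first waits $nm$ rows to obtain $nm$ containers. It then works for $n$ rows in each of the $m$ windows, recycling all containers at each shift. In each stage, it can put an $\mathsf a$ in any subset of the $nm$ available cells. This gives $2^{nm^2}$ samples in time $2nm+O(1)$. Hence $h(m^2+1)\ge m/2$.

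For the upper bound, we use the inequality
\begin{equation}\label{eq:binom}
\sum_{i\le p}\binom di\le\binom{d+p}p=\sum_i\binom di\binom pi\le\sum_i\frac{(dp)^i}{i!^2}\le e^{2\sqrt{dp}}\le2^{3\sqrt{dp}}.
\end{equation}
The letters other than $\mathsf a$ are described by $O(T\log N)$ bits, and they determine the stages and the cells of the windows. Window $i$ meets $N_i+1$ cells, where $\sum_iN_i\le N$. Its first cell costs one bit per row. Among the other $T_iN_i$ cells of stage $i$, at most $T$ contain an $\mathsf a$. By \eqref{eq:binom} and the Cauchy--Schwarz inequality, these cost at most $\sum_i3\sqrt{TT_iN_i}\le3T\sqrt N$ bits. Hence $h(N)\le3\sqrt N+O(\log N)$.

The robot is deterministic and has two counters. One counter would not suffice, since one-counter languages are context-free. If we add to every location an unguarded loop with a new letter, we obtain $h(N)=N+\Theta(\sqrt N)$. So the error term in Thm.~\ref{thm:counters} is optimal for obese languages as well.

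\section{Conclusions}\label{sec:con}
We have determined the possible orders of growth of the bandwidth for timed automata with counters or with a stack, and computed the leading coefficient. Counters add exactly one class to the known three. This class arises when resources take time to acquire and can be recycled, but recycling forces the activity to move to other phases.

Regarding complexity, the classification problem for counters is at least as hard as VASS reachability. Indeed, one can make an obese loop accessible only after a given VASS has accepted. The problem is therefore not primitive recursive \cite{CO,Leroux}. We have not computed a coefficient of $1/\sqrt\eps$ for overweight languages, and we do not know whether $h(N)/\sqrt N$ always converges for them. Our results also leave open the combination of a stack with counters, and storage that holds dates.

\begin{thebibliography}{99}
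\bibitem{Aho} Aho, A.V.: Indexed grammars---an extension of context-free grammars. J. ACM 15(4), 647--671 (1968)
\bibitem{AD} Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. 126, 183--235 (1994)
\bibitem{distance} Asarin, E., Basset, N., Degorre, A.: Distance on timed words and applications. In: FORMATS. LNCS 11022, 199--214 (2018)
\bibitem{three} Asarin, E., Degorre, A., Dima, C., Jacobo Incl\'an, B.: Bandwidth of timed automata: 3 classes. In: FSTTCS. LIPIcs 284, 10:1--10:17 (2023)
\bibitem{meager} Asarin, E., Degorre, A., Dima, C., Jacobo Incl\'an, B.: Computing the bandwidth of meager timed automata. In: CIAA (2024), arXiv:2406.12694
\bibitem{obese} Asarin, E., Degorre, A., Dima, C., Jacobo Incl\'an, B.: Weighing obese timed languages. In: RP (2025), expanded version on arXiv
\bibitem{Berstel} Berstel, J.: Transductions and Context-Free Languages. Teubner (1979)
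\bibitem{BER} Bouajjani, A., Echahed, R., Robbana, R.: On the automatic verification of systems with continuous variables and unbounded discrete data structures. In: Hybrid Systems II. LNCS 999, 64--85 (1995)
\bibitem{BFS} Bouchy, F., Finkel, A., Sangnier, A.: Reachability in timed counter systems. ENTCS 239, 167--178 (2009)
\bibitem{alive} Bouyer, P., Brinksma, E., Larsen, K.G.: Staying alive as cheaply as possible. In: HSCC. LNCS 2993, 203--218 (2004)
\bibitem{BG} Bridson, M.R., Gilman, R.H.: Context-free languages of sub-exponential growth. J. Comput. Syst. Sci. 64(2), 308--310 (2002)
\bibitem{CM} Chomsky, N., Miller, G.A.: Finite state languages. Inf. Control 1(2), 91--112 (1958)
\bibitem{CHZ} Czerwi\'nski, W., Hofman, P., Zetzsche, G.: Unboundedness problems for languages of vector addition systems. In: ICALP (2018), arXiv:1802.06683
\bibitem{CO} Czerwi\'nski, W., Orlikowski, \L.: Reachability in vector addition systems is Ackermann-complete. In: FOCS (2021)
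\bibitem{GS} Ginsburg, S., Spanier, E.H.: Bounded ALGOL-like languages. Trans. AMS 113, 333--368 (1964)
\bibitem{GM} Grigorchuk, R., Mach\`\i, A.: An example of an indexed language of intermediate growth. Theor. Comput. Sci. 215, 325--327 (1999)
\bibitem{HMP} Henzinger, T.A., Manna, Z., Pnueli, A.: What good are digital clocks? In: ICALP. LNCS 623, 545--558 (1992)
\bibitem{coding} Jacobo Incl\'an, B., Degorre, A., Asarin, E.: Bounded delay timed channel coding. In: FORMATS. LNCS 13465, 65--79 (2022)
\bibitem{Jantzen} Jantzen, M.: On the hierarchy of Petri net languages. RAIRO Inform. Th\'eor. 13(1), 19--30 (1979)
\bibitem{KT} Kolmogorov, A., Tikhomirov, V.: $\eps$-entropy and $\eps$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14(2), 3--86 (1959)
\bibitem{Kosaraju} Kosaraju, S.R.: Decidability of reachability in vector addition systems. In: STOC, 267--281 (1982)
\bibitem{Lambert} Lambert, J.L.: A structure to decide reachability in Petri nets. Theor. Comput. Sci. 99(1), 79--104 (1992)
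\bibitem{Leroux} Leroux, J.: The reachability problem for Petri nets is not primitive recursive. In: FOCS (2021)
\bibitem{LS} Leroux, J., Schmitz, S.: Demystifying reachability in vector addition systems. In: LICS (2015), arXiv:1503.00745
\bibitem{Mayr} Mayr, E.W.: An algorithm for the general Petri net reachability problem. In: STOC, 238--246 (1981)
\bibitem{Parikh} Parikh, R.J.: On context-free languages. J. ACM 13(4), 570--581 (1966)
\bibitem{Puri} Puri, A.: Dynamical properties of timed automata. Discrete Event Dyn. Syst. 10, 87--113 (2000)
\bibitem{Zuleger} Zuleger, F.: The polynomial complexity of vector addition systems with states. In: FoSSaCS (2020), arXiv:1907.01076
\end{thebibliography}

\appendix
\section{Preliminary details}

\subsection{On squeezed monoids}
\begin{proof}[of Lemma~\ref{lem:monoid}]
Put $c_m=\#\sqz_mM$. Since $M$ is a monoid, $c_{m+n}\ge c_mc_n$. By Fekete's lemma, $(\log c_m)/m$ converges to its supremum $\gamma$.

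Let $P_m$ be the set of words obtained from $\sqz_{m+2}M$ by deleting the first and last letters. It contains every squeezing of length $m$ of a factor of a word of $M$, because the rest of that word can form the first and last factors. In particular $c_{jm}\le(\#P_m)^j$ for all $j$. Therefore
\begin{equation}\label{eq:monoid}
2^{\gamma m}\le\#P_m\le c_{m+2}\le2^{\gamma(m+2)},
\end{equation}
which gives (a).

For (b), choose for each element of $\sqz_{m+2}M$ a word of $M$ that has this squeezing. Let $z$ be the product of these words. If $u$ contains $z$, then every element of $P_m$ is the middle part of an element of $\sqz_{m+2}u$.

For (c), let $u\in M$ be nonempty, and let $B$ be the union of its letters. Then $\{\emptyset,B\}^m\subseteq\sqz_mM$, so $\gamma\ge1$. The trivial monoid has rate $0$. Finally, the words with a given squeezing form a regular set, so $c_m$ is computable for context-free $M$. By \eqref{eq:monoid}, $c_{m+2}$ determines $\gamma$ up to $2\#\Sigma/m$.\qed
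\end{proof}

\subsection{On schemes}
\begin{proof}[of Lemma~\ref{lem:free}]
Let $Z$ be the sum of those generators of the homogeneous system that use no separator edge. It uses exactly the free edges. As a circulation, it is a sum of cycles.

Write the solution given by an accepting computation as a minimal solution plus generators. Generators that use a separator edge occur at most $n$ times in total. The other generators use only free edges, and the number of bridges is bounded.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:insert}]
Let $E$ bound the absolute effect of an edge on a counter. We use the fact that a circulation positive on all edges of $G_j$ is the edge count of a cycle at the root, which visits every vertex. Inside $G_j$, the counters outside $\Omega_j$ are given by the vertices, so only those in $\Omega_j$ need attention.

\emph{A computation with large counters.} Replace $H$ by a multiple whose positive entries all exceed $(E+1)(|\Up_j|+|\Down_j|)$, for every $j$. There is then a root cycle $\Mid_j$ such that $\Up_j\Mid_j\Down_j$ has the edge counts of $H$ on $G_j$. Adding $H$ to any solution, we get a solution whose edge counts are those of root cycles $\beta_j$. For $\ell\ge1$, let $\pi_\ell$ be the path that follows
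\[
\Up_j^\ell\ \Mid_j^\ell\ \beta_j\ \Down_j^\ell
\]
in each $G_j$. Its entry and exit vectors are those of this solution plus $\ell H$.

Along $\Up_j^\ell$, the counters in $\Omega_j$ stay nonnegative and end with values at least $\ell$. For those in $\Omega_j^-$ this follows from the scaling of $H$, and for the others from Thm.~\ref{thm:klm}(3). Symmetrically, they are at least $\ell$ just before $\Down_j^\ell$, and stay nonnegative along it. The values of such a counter between the copies of $\Mid_j$ form an arithmetic progression, whose two ends are at least $\ell-E|\beta_j|$. So $\pi_\ell$ is an accepting computation once $\ell$ exceeds a constant. Its length is $O(\ell)$.

\emph{Inserting the cycles.} Subtract the edge counts of $\sigma_1,\dots,\sigma_p$ from those of $Y+H$. The result is a circulation positive on all edges of each $G_j$. Take root cycles realizing it, and splice each $\sigma_l$ into them at a visit to its base vertex. We obtain root cycles $\kappa_j$ that realize the homogeneous solution $Y+H$ and contain the $\sigma_l$ as disjoint factors. Let $\mathbf x_j,\mathbf y_j$ be the entry and exit vectors of $Y+H$.

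Choose $\ell=O(|Y|+1)$ such that $\pi_\ell$ is accepting and $\ell\ge E|\kappa_j|$ for all $j$. Insert $\kappa_j^i$ into $\pi_\ell$ after $\Up_j^\ell$, for each $j$. In $G_j$, the counters are raised by $i\mathbf x_j$ before the insertion and by $i\mathbf y_j$ after it. After $i'$ copies of $\kappa_j$, they exceed their old values at the insertion point by $(i-i')\mathbf x_j+i'\mathbf y_j\ge0$. So every copy starts with values at least $\ell$ on $\Omega_j$, and can be executed. Since $\mathbf x_0=\mathbf y_r=0$, the new computation is accepting. It reads at most $i(n+|H|)+O(|Y|+1)$ separators.\qed
\end{proof}

\section{Proofs on profiles and threads}
We bound the number of samples by giving, for each sample, a description from which it can be recovered. The number of rows takes $O(\log T)$ bits, which does not affect $h$.

\subsection{Placements and superpositions}
\begin{proof}[of Lemma~\ref{lem:profile}]
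The transducer reads a path from the initial to a final location. It guesses rows, points and marks, and distributes the edges in order among the points. Only pins may receive no edge, and the last row must receive one. It checks the following conditions.
\begin{enumerate}
\item[(i)] In every row, each clock has one in-mark and one out-mark. The out-mark is on the last point that resets the clock, or on the same point as the in-mark if the row has no such reset. In row $0$, all in-marks are on the first point.
\item[(ii)] The out-marks of a row and the in-marks of the next have the same order, the same ties, and the same clocks on the first point.
\end{enumerate}
Both conditions hold for the profile of a run. Conversely, (ii) allows us to build a placement row by row. By (i) and induction on $t$, in every placement the in-mark of $x$ in row $t$ has phase $f_t(x)$.

Consider the value of $x$ when an edge is taken in row $t$. If $x$ was reset earlier in this row, the value is $0$ when that reset is at the same point, and lies in $(0,1)$ otherwise. If it was not, let $t-j$ be the row of its last reset, with $j=t$ if there is none. The value then lies in $(j-1,j)$, equals $j$, or lies in $(j,j+1)$, according as the point is before, at, or after the in-mark of $x$.

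So the truth of the guards does not depend on the placement. The transducer checks it by counting $j$ up to the largest constant plus one, and outputs the guessed profile. Both assertions follow.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:thread}]
(a) Given a placement and $1\le j\le N$, let $\tau_j$ pass in each row after the last point of phase less than $j/N$. This is a thread. A point of phase $\theta$ has exactly $\lfloor N\theta\rfloor$ of the threads $\tau_1,\dots,\tau_{N-1}$ on its left.

Conversely, take $N-1$ threads, any placement, and $\eta\in(0,1)$. Move a point that has phase $\theta$ and $j$ threads on its left to phase $(j+\eta\theta)/N$. The new phases lie in $[0,1)$, start from $0$, and strictly increase along each row. The out-mark of a clock and its in-mark in the next row have the same $\theta$ and the same $j$. So this is a placement, and its sample is the superposition.

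(b) Consider the clocks whose out-marks are left of the gap in the last row of the interval. By (ii), in the next row their in-marks strictly precede all other in-marks, and include all in-marks on the first point. Pass just after the last of them, or after the first point if there are none. Repeat this for the later rows. The extension to earlier rows is symmetric.

(c) Let $u$ be a segment with $d=d_u\ge2$, and let $j$ threads pass left of the pin preceding $u$. Move one of the $d$ threads to the first gap of $u$ and one to the last gap. The other $d-2$ can cut $u$ into $d-1$ factors in any way. In the superposition, these factors are exactly the contents of cells $j+1,\dots,j+d-1$ of the row. Points outside $u$ do not change cells. So any element of $\sqz_{d-1}u$ can be displayed in these cells, independently for each segment.\qed
\end{proof}

\begin{proof}[of Prop.~\ref{prop:limit}]
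Moving all events to the centers of their cells moves a word by at most $1/(2N)\le\eps/2$. Hence $\bandh_{\eps/2}(L)\le h(N)$. By Lemma~\ref{lem:thread}(a), each $(N-1)$-sample of a word of $L$ is attained by a word of $L$ whose events lie in the first fraction $\eta$ of their cells. Two such words with different samples are at distance at least $(1-\eta)/(N-1)$, which exceeds $\eps$ for small $\eta$. Hence $h(N-1)\le\bandc_\eps(L)$. In particular, $h$ is nondecreasing.

Now let $m,n\ge1$, and divide the cells of each row of an $mn$-sample into $m$ groups of $n$ consecutive cells. Let $\tau_1,\dots,\tau_{mn}$ be the threads from the proof of Lemma~\ref{lem:thread}(a). For $1\le j<m$, group $j$ appears as cells $1,\dots,n$ in the superposition of $\tau_{jn},\dots,\tau_{(j+1)n}$. Group $0$ appears as cells $0,\dots,n-1$ in the superposition of $\tau_1,\dots,\tau_n,\tau_{mn}$. These superpositions are $(n+2)$-samples. So $s(mn,T)\le s(n+2,T)^m$, and $h(mn)\le m\,h(n+2)$.

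By monotonicity, $\limsup_Nh(N)/N\le h(n+2)/n$ for every $n$. Thus the limit exists. It is at most $\#\Sigma$.\qed
\end{proof}

\subsection{The gap above meager languages}
\begin{proof}[of Prop.~\ref{prop:meager}]
\emph{Lower bound.} Let $\tau$ be loose on disjoint intervals $I_1,\dots,I_\mu$, as witnessed by threads $\tau'_1,\dots,\tau'_\mu$. At each boundary between $I_i$ and another row, $\tau'_i$ has the same set of clocks on its left as $\tau$. So we may follow $\tau'_i$ on $I_i$ for any set of indices $i$, and $\tau$ elsewhere, and still have a thread.

Choose integers $1\le a_i\le(N-1)/2$. Take $N-1$ threads, of which $a_i$ follow $\tau'_i$ on $I_i$ while the others follow $\tau$. In their superposition, the events of $I_i$ lie in cells $0$, $a_i$, $N-1-a_i$ and $N-1$. At least one lies in cell $a_i$ or $N-1-a_i$. So the sample determines every $a_i$, and
\[
h(N)\ge\Big(\limsup_T\mu(T)/T\Big)\log\lfloor(N-1)/2\rfloor .
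\]

\emph{Upper bound.} Suppose $\mu(T)=o(T)$, and fix $N$. Write a sample as a superposition of $N-1$ threads. Divide the rows into blocks of $N$ rows, the last one possibly shorter. A block is \emph{bad} if one of these threads is loose on it. There are at most $N\mu(T)$ bad blocks. We flag them and write out their part of the sample in full, which takes $o(T)$ bits besides the flags.

For every other block, we record the pins and the union of the letters of each segment. For each thread $\tau$, we also record the in-marks on its left in the first row and the out-marks on its left in the last row. This takes $O(N)$ bits per block.

These data determine the sample on the block. Indeed, $\tau$ crosses only empty segments there, since otherwise it could be moved over an event. The decoder looks for any choice of gaps immediately after pins that satisfies the thread condition on the block and has the recorded sets of marks. One exists, namely $\tau$. Any such choice can be spliced into $\tau$ to give a thread. As $\tau$ is not loose on the block, this choice has every event on the same side as $\tau$. So the decoder learns on which side of each thread lies every nonempty segment and every pin carrying an event. This gives their cells.

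The description has $O(T+N)+o(T)$ bits, where the constant in the first term is independent of $N$. Hence $h(N)=O(1)$.

\emph{Decidability.} A transducer can read a profile and guess a thread, some disjoint intervals, and a witness of looseness on each interval. Let it output $\$$ for each row and a letter $B\in\Gamma$ for each interval. The image $\Lambda$ of $V$ is a VASS or context-free language whenever $K$ is. Its words contain no more $B$ than $\$$.

In the context-free case, $\mu(T)\ne o(T)$ iff some period of the Parikh image of $\Lambda$ contains $B$. In the VASS case, $\mu(T)\ne o(T)$ iff some graph $G_j$ of a scheme for $\Lambda$ has an edge reading $B$. Indeed, without such an edge, $\mu$ is bounded. With one, apply Lemma~\ref{lem:insert} to a cycle through this edge and a multiple of $H$. We obtain, for every $i$, a word with at least $i$ letters $B$ and $O(i)$ letters $\$$.\qed
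\end{proof}

\section{Proofs for counters}
We prove Props.~\ref{prop:ratio} and~\ref{prop:loop}, starting with their lower bounds.

\subsection{Lower bounds}
\begin{lemma}
For $N\ge5$, we have $h(N)\ge\rho(N-4)$.
\end{lemma}
\begin{proof}
Assume $\rho>0$. Let $g$ be a generator attaining $\rho$ in Constr.~\ref{con:ratio}, with $n$ edges reading $\$$. For each vertex $q$, let $z_q\in M_q$ be given by Lemma~\ref{lem:monoid}(b) with $m=N-4$.

Decompose the circulation $g$ into cycles of the doubled graph. A cycle with a reward edge has a $\$$-edge, and we rotate it so that it ends with one. In this cycle, each reward edge is followed by a $\$$-edge before the next reward edge. Project the cycles to the scheme, replacing each reward edge at $q$ by a cycle of free edges that reads $z_q$. Finally, raise each cycle to a power $a\ge1$.

Identify $g$ with its projection. For $a'$ large enough, the resulting cycles together use each edge at most as often as $Y=ag+a'Z$. This homogeneous solution has $an$ separator edges. For every $i$, Lemma~\ref{lem:insert} gives a word $u_0\$\dots u_{T-1}\$\in W$ with
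\[
ian\le T\le i(an+C)+C(|Y|+1).
\]
The inserted words $z_q$ lie in distinct factors $u_t$, and their rates $\gamma_q$ sum to $ian\rho$.

This word comes from a profile and a thread. Apply Lemma~\ref{lem:thread}(c) to $N-1$ copies of this thread. We get
\[
\log s(N,T)\ge\sum_t\log\#\sqz_{N-2}u_t\ge(N-4)\,ian\rho .
\]
Letting $i\to\infty$ gives $h(N)\ge\rho(N-4)\,an/(an+C)$. Now let $a\to\infty$.\qed
\end{proof}

\begin{lemma}
If there is a lively loop, then $h(N)=\Omega(\sqrt N)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the cycle of the loop, and $q$ a lively vertex visited within a chosen segment. Let $\zeta$ be a cycle of free edges at $q$ that reads a nonempty word. For $m\ge1$, let $\sigma_m$ be $\sigma$ with $\zeta^m$ inserted at this visit. It reads the same pins as $\sigma$, and one of its chosen segments has at least $m$ points.

For $n\ge1$, the cycle $\sigma_m^n$ uses each edge at most as often as
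\[
Y=n|\sigma|\,H+nm|\zeta|\,Z .
\]
We have $|Y|=O(nm)$, but only $O(n)$ edges of $Y$ read pins. Apply Lemma~\ref{lem:insert} with $i=m$. We obtain an accepting computation that contains $m$ disjoint copies of $\sigma_m^n$ and reads $O(nm)$ pins. Its profile has $T$ rows, with $nm\le T\le C'nm$ for a constant $C'$ independent of $n$ and $m$.

The row words read by one copy of $\sigma_m^n$ are consecutive rows of this profile, except that the last may be prolonged by letters of $\Gamma$. Their chosen segments satisfy the thread condition. By Lemma~\ref{lem:thread}(b), some thread crosses them all. We obtain one thread for each of the $m$ copies. Take each of these threads $m+1$ times, and put $N=m(m+1)+1$.

At least $nm$ segments $u$ have $m$ or more points and are crossed by $d_u\ge m+1$ threads. Such a segment has at least $2^m-1$ squeezings of length $d_u-1$, since any nonempty subset of the first $m$ positions can be the set of nonempty letters. Lemma~\ref{lem:thread}(c) gives $\log s(N,T)\ge nm(m-1)$. Letting $n\to\infty$, we obtain
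\[
h(m^2+m+1)\ge(m-1)/C' .
\]
The claim follows because $h$ is nondecreasing.\qed
\end{proof}

\subsection{Upper bounds}
In both proofs, we fix a profile with $T$ rows and $N-1$ threads, and describe their superposition. Let $d_u$ be the number of these threads that cross the segment $u$. We first record the pins, all the numbers $d_u$, and the union of the letters of each segment. This takes $O(T\log N)$ bits. It determines the cells of all pins, and the contribution of every segment with $d_u=0$. For each other segment, it remains to give the squeezing of length $d_u+1$ cut out by the threads.

\begin{lemma}
We have $h(N)\le\rho N+O(\sqrt N)$.
\end{lemma}
\begin{proof}
\emph{One thread.} Take one of the threads $\tau$, its word $u_0\$\dots u_{T-1}\$\in W$, and an accepting computation on this word, viewed as a path of a scheme. The $\$$-edges divide the path into parts, and part $t$ reads the segment $u=u_t$. Cut this part into \emph{pieces}, which are maximal paths of free edges and single non-free edges. An empty part counts as one piece. Let $p_u(\tau)\ge1$ be the number of pieces, and $\gamma_u(\tau)$ the largest $\gamma_q$ over the vertices of this part.

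By Lemma~\ref{lem:free}, a path of free edges starting at $q$ can be completed into a cycle of free edges. So each piece reads at most one letter, or a factor of a word of some $M_q$ with $\gamma_q\le\gamma_u(\tau)$. We claim that
\begin{equation}\label{eq:thread}
\sum_up_u(\tau)=O(T),\qquad\sum_u\gamma_u(\tau)\le\rho T+O(1),
\end{equation}
where $u$ ranges over the segments crossed by $\tau$.

The first estimate follows from Lemma~\ref{lem:free}. For the second, lift the path to the doubled graph, taking in each of the $T$ parts one reward edge at a best vertex. The lifted path starts and ends with bit $0$. Its edge counts, with the entry and exit vectors, satisfy an integer linear system: flow conservation, and projection onto a solution of the scheme. The homogeneous version of this system is that of Constr.~\ref{con:ratio}. So the counts are a bounded vector plus a sum of generators. A circulation has no more reward edges than $\$$-edges. Hence the reward of every generator is at most $\rho$ times its number of $\$$-edges, and \eqref{eq:thread} follows.

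\emph{One segment.} Let $d=d_u\ge1$, and let $p=p_u(\tau)$ and $\gamma=\gamma_u(\tau)$ for some thread $\tau$ crossing $u$. If $p>d$, we write out the squeezing in $(d+1)\#\Sigma=O(\sqrt{dp})$ bits.

If $p\le d$, we record $p$ and the distribution of the $d$ cuts among the $p$ pieces. By \eqref{eq:binom}, this takes $O(\log N+\sqrt{dp})$ bits. For a piece with $c$ cuts, we record its letter or its monoid, and its squeezing of length $c+1$. By Lemma~\ref{lem:monoid}(a), a factor of a word of $M_q$ takes at most $\gamma c+O(1)$ bits. For a one-letter piece, we place the cuts before and after its letter in two extra empty pieces. This at most triples the number of pieces, and each of these pieces takes $O(1)$ bits.

In both cases the segment costs at most $\gamma d+O(\sqrt{dp}+\log N)$ bits. Since $\sqrt{dp}\le\sqrt N+dp/\sqrt N$, this is at most
\[
O(\sqrt N)+d\,\big(\gamma+O(p/\sqrt N)\big).
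\]
Among the $d$ threads crossing $u$, we use the one that gives the shortest description. Its length is at most the average over these threads, and so at most
\[
O(\sqrt N)+\sum_{\tau\text{ crossing }u}\big(\gamma_u(\tau)+O(p_u(\tau)/\sqrt N)\big).
\]

\emph{Summation.} There are $O(T)$ segments. Exchange the sums over segments and threads, and apply \eqref{eq:thread}. The whole description has at most
\[
O(T\sqrt N)+(N-1)\big(\rho T+O(1)+O(T/\sqrt N)\big)
\]
bits. Divide by $T$ and let $T\to\infty$.\qed
\end{proof}

\begin{lemma}
If there is no lively loop, then $h(N)=O(\log N)$.
\end{lemma}
\begin{proof}
Fix an accepting computation on the profile, viewed as a path of a scheme for $V$. Call a segment lively if this path visits a lively vertex within it.

Take a thread. For each row in which it crosses a lively segment, note the vertex reached just before the first pin of the row is read, and the set of in-marks left of the thread. If two rows gave the same pair, the path between them would be a lively loop. So a thread crosses $O(1)$ lively segments. The lively segments with $d_u\ge1$ are therefore $O(N)$ in number, and we write out their squeezings in $O(N^2)$ bits in total.

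A free edge that reads a letter lies on a cycle of free edges, so its endpoints are lively. Hence all points of the non-lively segments are read by non-free edges. By Lemma~\ref{lem:free}, there are $O(T)$ such points. We give the letter and the cell of each of them. The description has $O(T\log N+N^2)$ bits. Divide by $T$ and let $T\to\infty$.\qed
\end{proof}

\section{Proofs for stacks}
The first three subsections prove Prop.~\ref{prop:stack}. By the definition of $\rho'$, a word of $W'$ with $T$ letters $\$$ has total weight at most $\rho'T+O(1)$. If $\rho'>0$, iterating a best period gives words with arbitrarily large $T$ and weight at least $\rho'T-O(1)$.

\subsection{Lower bound}
Assume $\rho'>0$. Take such a word of large weight, with its thread and a derivation tree of the underlying word of $V'$. For each bracket, take a word $z$ from Lemma~\ref{lem:monoid}(b), with $m=N-4$.

For each nonterminal $A$, composing two derivations gives $A\Rightarrow^*uAu'$ with $u,u'\in\Gamma^*$, where $u$ contains the word chosen for $\langle_A$ and $u'$ the word chosen for $\rangle_A$. Insert this derivation at every node labeled $A$, and erase the brackets. We get a profile in $V$ with the same pins. Each selected bracket has been replaced by a word containing its $z$, in a segment crossed by the thread. Lemma~\ref{lem:thread}(c), applied to $N-1$ copies of the thread, gives $\log s(N,T)\ge(N-4)(\rho'T-O(1))$. Hence $h(N)\ge\rho'(N-4)$.

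\subsection{Upper bound}
Let $v\in V$ have $T$ rows, and hence $n=O(T)$ pins. We shorten a derivation tree of $v$, much as in proofs of Parikh's theorem.

At the root, labeled $A$, take a lowest descendant with the same label and the same number of pins below it. This may be the root itself. Remove the context between the two nodes. It is a derivation $A\Rightarrow^*uAu'$ with $u,u'\in\Gamma^*$. Keep the production at the descendant, and treat its children in the same way.

In the remaining tree, no node has a proper descendant with the same label and the same number of pins. So the subtrees without pins have bounded size. The other nodes form fewer than $2n$ vertical chains on which the number of pins is constant, and each chain has bounded length. The tree therefore has $O(T)$ nodes. It yields a word $v'\in V'$ of length $O(T)$, from which $v$ is obtained by replacing each bracket with a word of its monoid. Each symbol of $v'$ thus stands for a factor of $v$, its \emph{piece}.

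To describe a superposition of $N-1$ threads of $v$, we record $v'$, which pieces are empty, and the cells of the first and last points of the other pieces. This takes $O(T\log N)$ bits. If the piece of a bracket of weight $\gamma$ spans $c+1$ cells, then exactly $c$ threads pass strictly inside it. By Lemma~\ref{lem:monoid}(a), its contribution takes $\gamma c+O(1)$ bits.

A thread passes strictly inside at most one piece per row. The corresponding brackets define a word of $W'$, so their weights sum to at most $\rho'T+O(1)$. The description has at most $(N-1)(\rho'T+O(1))+O(T\log N)$ bits. Hence $h(N)\le\rho'N+O(\log N)$.

\subsection{Undecidability of the exact value}
We reduce from the universality of a context-free language $K_0\subseteq\{a,b\}^*$. The reduction adapts the one for factor universality in \cite{CHZ}, so that it tolerates repeated letters.

Let $\varphi$ be the substitution $a\mapsto a^+c^+$, $b\mapsto b^+c^+$. Distinct words have disjoint images under $\varphi$. Put
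\[
K_1=\varphi(K_0)\cup\big(\{a,b,c\}^*\setminus\varphi(\{a,b\}^*)\big),\qquad K=(K_1d)^*.
\]
Then $K$ is a context-free monoid. Let $\aut$ have one location, no clocks, and one loop for each letter of $\Sigma=\{a,b,c,d\}$. Identify each letter with its edge and with its singleton set. Then $s(N,T)=\#\sqz_{NT}K$, so $\alpha=\gamma(K)$.

If $K_0$ is universal, every word over $\Sigma$ is a factor of a word of $K$, and Lemma~\ref{lem:monoid}(a) gives $\alpha=4$. If $w_1\dots w_n\notin K_0$, the word of singletons $d\,w_1c\dots w_nc\,d$ is a factor of no squeezing of a word of $K$. Words over $16$ letters that avoid a fixed factor have growth rate less than $\log16$, so $\alpha<4$. This completes the proof of Prop.~\ref{prop:stack}.\qed

\subsection{A stack of stacks}
\begin{proof}[of Prop.~\ref{prop:indexed}]
Let $\aut$ have one location and two loops. The loop $a$ has guard $x<1$, and the loop $b$ has guard $x=1$ and resets $x$. Put
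\[
K=\{\,b^na^p: n\ge1,\ p\le n^j\,\}^*.
\]
This language is indexed. Indeed, the identity $(n+1)^i=\sum_l\binom iln^l$ gives productions by which a nonterminal $A_i$ with an index stack of height $n$ derives $n^i$ letters. Indexed languages are closed under finite substitution and star \cite{Aho}.

For $n=\lceil N^{1/j}\rceil$, one block $b^na^p$ can fill any subset of the $N$ cells of a row. So $h(N)\ge N/n=\Omega(N^{1-1/j})$.

Conversely, the division into blocks takes $O(T)$ bits. The letters $a$ of a block with $n$ letters $b$ occupy at most $p=\min(n^j,N)$ cells of one row. Their description takes
\[
O\big(p\log(eN/p)\big)=O\big(p^{1/j}N^{1-1/j}\big)=O\big(nN^{1-1/j}\big)
\]
bits. The numbers $n$ sum to at most $T$, so $h(N)=O(N^{1-1/j})$.\qed
\end{proof}
\end{document}
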